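# NEST: Order-Optimal Obstacle Inflation for Regular Nonholonomic Robots under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning under motion uncertainty becomes a geometric problem once the obstacles are inflated by enough to absorb the noise. A sufficient inflation was recently found for linear Gaussian systems. We determine the necessary and sufficient inflation, up to constant factors, for a class of nonlinear robots under small Brownian noise. The class consists of driftless kinematics with a regular derived flag, driven by bounded inputs through a chain of integrators, with the configuration measured. Let $r$ be the number of integrations from input to configuration, and let $\Lambda$ be logarithmic in the noise level and the mission risk. Input noise of intensity $\sigma$ requires inflation $(\sigma^2\Lambda)^r$, with the same exponent for every robot in the class. Noise entering at bracket depth $j$ requires $(\sigma^2\Lambda)^{1/(j+2-1/r)}$. When several sources act together, the largest requirement decides. We give a controller, NEST, that attains this law without knowing the noise model and is affine apart from saturations. We also construct polyhedral corridors in which no policy improves on it by more than a constant factor. The guarantees concern the true nonlinear dynamics and the probability of any collision during the whole mission.

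## I. Introduction

A robot that moves among obstacles under uncertainty must decide how much room to leave. Too small a margin causes collisions, and too large a margin closes passages that the robot could have used. The right margin depends on how quickly feedback can undo the noise with limited actuators and limited space.

Belief roadmaps settle this question edge by edge, by synthesizing a feedback controller between sampled distributions [2]–[4]. Rose, Jewison and How [1] recently gave a uniform answer for controllable linear Gaussian systems. Their planner, PRISM, shrinks the covariance while the mean is at rest, inflates the obstacles by the resulting radius, and plans deterministically. It is complete for suitable stationary queries when the inflated free space is connected. Two questions remain open: whether a much smaller inflation would suffice, and whether the reduction extends to nonlinear robots.

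The second question is hard for wheeled vehicles. Their linearization at rest is uncontrollable, so it gives no way to shrink the covariance in place. Covariance steering [5], [6] and Gaussian belief trees [7] rest on linear models. Small-noise results for nonlinear systems fix a nominal trajectory [8] or a safe domain [9] and then let the noise vanish. The inflation radius, however, is decided in the regime where the free space shrinks together with the noise.

Without noise, a standard approach to nonholonomic planning finds a geometric path and approximates it with small maneuvers [10], built from Lie brackets [11]. Feedback can also track such paths approximately [12]. The cost of the approximation has been estimated in sub-Riemannian tubes [13], [14]. These works do not bound the collision risk under diffusion.

This paper answers both questions for the robots of Section II under small noise. We assign to each noise source $\alpha$, of intensity $\sigma_\alpha$, an exponent $\gamma_\alpha$ computed from Lie brackets. We prove that the least inflation that guarantees mission risk $\epsilon$ on all paths of at most unit length is

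$$
\rho^\star\asymp\max_\alpha\Big(\sigma_\alpha^2\log\frac1{\bar\sigma\epsilon}\Big)^{1/\gamma_\alpha},\qquad \bar\sigma=\max_\alpha\sigma_\alpha . \tag{1}
$$

The main difficulty is a mismatch of time scales. A maneuver in the robot's slowest direction lasts so long that noise in a faster direction would cause a collision before it ends. That noise must be corrected during the maneuver. But the corrections leak into the slow direction, at the same order as the motion that the maneuver is meant to produce.

Our contributions are:

1. A controller, NEST (Nested Error-correcting Stochastic Tracking), that keeps this leakage small at all bracket depths simultaneously. It does not depend on the directions or intensities of the noise.
2. A mission-level risk bound for NEST, which reduces planning for these robots to geometric planning among inflated obstacles (Theorem V.1).
3. A converse for all causal policies, including nonlinear and randomized ones (Theorem V.2).
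4. The law (1) (Corollary V.1). It shows that affine history feedback, the policy class of [5], is optimal up to a constant in worst-case clearance for these nonlinear robots.

The geometric tools in Section III rest on classical ideas, namely commutator maneuvers [11], the derived flag [15] and the proof of Frobenius' theorem. We prove the uniform versions that we need but do not count them as contributions. Protecting each level of a construction with the level below it is an idea from fault-tolerant computation [16].

## II. Problem Statement

### A. Notation and Mathematical Preliminaries

We write $\mathbb B(z,\rho)$ for the closed Euclidean ball, $a_+=\max(a,0)$, and $\operatorname{osc}_I f=\sup_{s,t\in I}|f(t)-f(s)|$. For vector fields, $Y\varphi=\nabla\varphi\cdot Y$ and $[Y,Z]=DZ\,Y-DY\,Z$.

Given fields $X_1,\dots,X_m$ on $\mathbb R^n$ with $n\ge2$, define the finite lists

$$
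\mathcal B_0=\{X_1,\dots,X_m\},\qquad \mathcal B_{k+1}=\mathcal B_k\cup\{[Y,Z]:Y,Z\in\mathcal B_k\}.
$$

Let $B_k(q)$ be the matrix with columns $Y(q)$, $Y\in\mathcal B_k$. Let $\mathcal D_k(q)$ be its range, and let $\Pi_k(q)$ be the orthogonal projection onto that range. The spaces $\mathcal D_k$ form the *derived flag*. We put $X=B_0$ and $\mathcal D_{-1}=\{0\}$.

### B. Problem

The configuration $q\in\mathbb R^n$ obeys the Stratonovich equation

$$
dq=X(q)v\,dt+\sum_{\alpha=1}^J\sigma_\alpha G_\alpha(q)\circ dW^\alpha,\qquad v^{(r-1)}=u+\sigma_0\dot W^0 . \tag{2}
$$

The Brownian motions are independent, $W^0$ is $m$-dimensional, and no $G_\alpha$ is identically zero. The input $u$ lies in a compact convex set $\mathcal U$ with the origin in its interior.

For $r\ge2$, the actuator state is $(v,\dots,v^{(r-2)})$, and the robot is *at rest* when this state is zero. For $r=1$ we set $v=u$ and $\sigma_0=0$. Input noise is then modeled by including the $X_i$ among the $G_\alpha$.

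A *policy* is any $\mathcal U$-valued process that is progressively measurable in a filtration for which the $W^\alpha$ are Brownian motions.

**Assumption II.1 (Regularity).** The fields $X_i$ and $G_\alpha$ are smooth and bounded, with bounded derivatives of every order. The matrix $X$ has rank $m$. There is a least $d$ with $\mathcal D_d\equiv\mathbb R^n$. For $k\le d$, the matrix $B_k$ has constant rank, and its nonzero singular values are at least some $\lambda\in(0,1]$.

We make this assumption throughout. It implies that each $\Pi_k$ has bounded derivatives, and that the bracket of two smooth sections of $\mathcal D_k$ is a section of $\mathcal D_{k+1}$. Positive constants $c,C$, and the constants implied by $\asymp$, may depend on $X,G,r,\mathcal U$. They never depend on the intensities, the clearance or the risk.

**Definition II.1 (Depth and noise load).** The *depth* $j_\alpha$ of $G_\alpha$ is the least $j$ such that $G_\alpha(q)\in\mathcal D_j(q)$ for all $q$. Put

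$$
\gamma_0=\frac1r,\qquad \gamma_\alpha=j_\alpha+2-\frac1r\quad(\alpha\ge1),\qquad \nu(\rho)=\sum_{\alpha=0}^J\frac{\sigma_\alpha^2}{\rho^{\gamma_\alpha}} .
$$

The free space is an open set $\mathcal F\subset\mathbb R^n$. A path has *clearance* $\rho$ if its open $\rho$-neighborhood lies in $\mathcal F$. Paths are geometric and need not respect the dynamics.

**Problem II.1.** Call $\rho$ *sufficient* for risk $\epsilon$ if the following holds for every $\mathcal F$ and every path with length at most one and clearance $\rho$. Some policy, started at rest at the beginning of the path, brings the robot within $\rho$ of its end without leaving $\mathcal F$, with probability at least $1-\epsilon$. *Find the infimum $\rho^\star$ of the sufficient radii, and a controller that attains it up to a constant.*

Any radius larger than a sufficient one is also sufficient.

Section III develops the geometric tools, and Section IV describes NEST. Section V states the guarantees, and Section VI evaluates them for standard robots. All proofs are in the Appendix.

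## III. Nonholonomic Steering Preliminaries

### A. Bracket Maneuvers

Fix a scale $\eta=1/N$, where $N$ is a large integer. A *move* is a flow $e^{sX_i}$ with amplitude $|s|\le\eta$. A *word* is a finite sequence of moves. It acts on $\mathbb R^n$ by composition, and its *size* is its number of moves. A *prefix* is an initial segment whose last move may be incomplete. The inverse word reverses the order and the signs of the moves.

For maps and fields, $O(\eta^p)$ denotes a bound in each fixed $C^s(\mathbb R^n)$ norm, valid for small $\eta$ and uniform in all other parameters.

**Lemma III.1.** *For $k\le d$, $Y\in\mathcal B_k$ and $a\in[-1,1]$, there is a word $H_{Y,a}$ of size at most $(4N)^k$ with the following properties.*

1. *It depends on $a$ only through its amplitudes, each of which is $\pm\eta$ or $\pm a\eta$. The word $H_{Y,0}$ acts as the identity.*
2. *$H_{Y,a}=\mathrm{id}+a\eta Y+O(\eta^2)$.*
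3. *Each prefix equals $\mathrm{id}+\eta(Z_0+aZ_1)+O(\eta^2)$, with fields $Z_0,Z_1=O(1)$ that do not depend on $a$.*

Fix a base point $z$. For $e\in\mathcal D_k(z)$ with $|e|\le\lambda\eta$, put $a=\eta^{-1}B_k(z)^+e$, where $+$ denotes the pseudoinverse. Then $|a|\le1$. Let $H^k_e$ be the concatenation of the words $H_{Y,a_Y}$ over $Y\in\mathcal B_k$.

**Definition III.1 (Tame word).** A word is *$K$-tame at level $k$* if:

- its size is at most $KN^k$;
- every prefix $P$ satisfies $\|P-\mathrm{id}\|_{C^1}\le K\eta$;
- every prefix $P$ made of whole moves carries a *forecast* $f_P\in\mathbb R^n$ with $|P(z)-z-f_P|\le K\eta^2$.

By Lemma III.1, $H^k_e$ is tame at level $k$ with a fixed constant. Its forecasts are the first-order terms of its prefixes evaluated at $z$, so they are affine in $e$.

Suppose that a $K$-tame word at level $k+1$ is cut into $N$ consecutive blocks whose sizes differ by at most one. A prefix of a block has the form $P'\circ P^{-1}$, and we give it the forecast $f_{P'}-f_P$. For small $\eta$, each block is then tame at level $k$, with a constant that depends only on $K$.

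### B. Slow Coordinates

A function *vanishes to order $s$* at $z$ if all its derivatives of order less than $s$ vanish there.

**Lemma III.2.** *Let $1\le p\le d$, and let $\theta$ be a unit vector orthogonal to $\mathcal D_{p-1}(z)$. There is a polynomial $\varphi$ in $q-z$, of degree at most $p$ and with coefficients bounded by $C$, such that $\varphi(z)=0$ and $\nabla\varphi(z)=\theta$, and such that $Y\varphi$ vanishes to order $p-j$ at $z$ for every $0\le j<p$ and every smooth section $Y$ of $\mathcal D_j$.*

Let $\Phi_p$ contain one such polynomial for each vector of an orthonormal basis of $\mathcal D_{p-1}(z)^\perp$. Let $\Phi_0$ consist of the $n$ coordinate functions. For $\varphi\in\Phi_p$ and fixed $K$, Taylor's theorem gives the following bounds on $\mathbb B(z,K\eta)$:

$$
\begin{aligned}
|X_i\varphi|&\le C\eta^p, & |\nabla X_i\varphi|&\le C\eta^{(p-1)_+},\\
|G_\alpha\varphi|&\le C\eta^{(p-j_\alpha)_+}, & |G_\alpha G_\alpha\varphi|&\le C\eta^{(p-j_\alpha-1)_+}.
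\end{aligned}\tag{3}
$$

The next lemma bounds the leakage from level $k$ into slower coordinates.

**Lemma III.3.** *Let $w$ be $K$-tame at level $k$, let $x,x'\in\mathbb B(z,K\eta)$, and let $e\in\mathcal D_k(z)$ satisfy $|e|\le\lambda\eta$. For small $\eta$, with $C$ depending on $K$, we have $|H^k_e(x)-x-e|\le C\eta^2$. For $\varphi\in\Phi_p$ with $p>k$, we also have*

$$
|\varphi(w(x))-\varphi(x)-\varphi(w(x'))+\varphi(x')|\le C\eta^{p-k}|x-x'|, \tag{4}
$$

$$
|\varphi(H^k_e(x))-\varphi(x)|\le C\eta^{p-k}(|e|+\eta^2). \tag{5}
$$

## IV. NEST Planner

### A. Offline Inflation and Graph Construction

NEST inflates the configuration-space obstacles by $\rho$ and builds any geometric roadmap of the remaining space, for example the graph of convex sets used in [1]. No steering problem is solved offline. A query returns a path with clearance $\rho$.

### B. Playing a Move

Fix a smooth function $\beta\ge0$ with support in $(0,1)$ and integral one. A move $e^{sX_i}$ that begins at time $t_0$ is played by commanding

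$$
\bar v_i(t)=\frac sh\,\beta\Big(\frac{t-t_0}{h}\Big),\qquad h=h_0\eta^{1/r},
$$

for a time $h$, with all other components of $\bar v$ zero. The constant $h_0$ is large enough that $\bar v^{(r-1)}\in\frac12\mathcal U$.

For $r=1$ we apply $u=\bar v$. For $r\ge2$ we apply

$$
u=\bar v^{(r-1)}-\sum_{i=0}^{r-2}\binom{r-1}{i}h^{i+1-r}(v-\bar v)^{(i)} . \tag{6}
$$

### C. Online Nested Correction

Algorithm 1 executes a word while correcting errors in all faster directions. Each correction is protected in the same way as the word that it corrects.

**Algorithm 1: $\mathrm{RUN}_k(w)$ at base point $z$.**

1. If $k=0$, play the moves of $w$ and return.
2. Cut $w$ into consecutive blocks $w_1,\dots,w_N$ whose sizes differ by at most one.
3. For $i=1,\dots,N$:
   - Measure the configuration, obtaining $\hat q_{i-1}$.
   - Set $e=-\Pi_{k-1}(z)(\hat q_{i-1}-\hat q_0-f)$, where $f$ is the forecast of the prefix $w_1\cdots w_{i-1}$.
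   - Call $\mathrm{RUN}_{k-1}(H^{k-1}_e)$, then $\mathrm{RUN}_{k-1}(w_i)$.

**Algorithm 2: NEST online phase.**

1. Set $N=\lceil L/\rho\rceil$ and $\eta=1/N$. The constant $L$ depends only on $X$ and is fixed in the proof of Theorem V.1.
2. Place waypoints $z_0,\dots,z_M$ from the start to the end of the path, at arc-length spacing $\lambda\eta/2$. The last spacing may be shorter.
3. For $i=0,\dots,M-1$, measure $\hat q$ and call $\mathrm{RUN}_d(H^d_{z_{i+1}-\hat q})$ at base point $z_i$. We call this one *cycle*.

Two saturations make the policy well defined. A vector $e$ longer than $\lambda\eta$ is shortened to that length, and $u$ is projected onto $\mathcal U$.

The schedule of moves and measurements is fixed in advance. By induction on $k$, $\mathrm{RUN}_k$ plays $O(N^k)$ moves on a word that is tame at level $k$. Amplitudes and forecasts are affine in the vectors $e$, and each $e$ is affine in measurements and earlier forecasts. Therefore, until a saturation occurs, **$u$ is an affine function of the past measurements and the current actuator state.** Neither $G$ nor $\sigma$ appears in the controller.

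## V. Theoretical Results

**Theorem V.1 (Completeness of NEST).** *Under Assumption II.1 there are $\rho_0,c,C>0$ with the following property. Let a path have length $\ell$ and clearance $\rho\le\rho_0$, and let the robot start at rest within $c\rho$ of its beginning. NEST terminates within time $C(1+\ell/\rho)\rho^{1/r-d}$. Except with probability at most*

$$
C(1+\ell/\rho)\,\rho^{-d}\exp\big(-c/\nu(\rho)\big),
$$

*the robot stays in $\mathcal F$ throughout, ends within $\rho$ of the goal, and triggers neither saturation. This remains true if the configuration measurements have arbitrary nonanticipating errors of norm at most $c\rho$.*

**Theorem V.2 (Converse for all policies).** *Under Assumption II.1 there are $\rho_0,\nu_0,c,C>0$ with the following property. If $\rho\le\rho_0$ and $0<\nu(\rho)\le\nu_0$, there is a polyhedral free space containing a path with length at most one and clearance $\rho$ such that every policy, started at the beginning of the path, comes within $\rho$ of its end without collision with probability at most*

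$$
\big(1-e^{-C/\nu(\rho)}\big)^{c/\rho}.
$$

**Corollary V.1 (Optimal inflation).** *Under Assumption II.1 there is $s_0>0$ with the following property. Let $0<\bar\sigma\le1$, $0<\epsilon\le\frac12$ and $\Lambda=\log(1/(\bar\sigma\epsilon))$. If $\bar\sigma^2\Lambda\le s_0$, then*

$$
\rho^\star\asymp\max_\alpha(\sigma_\alpha^2\Lambda)^{1/\gamma_\alpha},
$$

*and NEST attains the upper bound.*

Three lemmas support these results. The first is deterministic. For a continuous path $q$ and a command $\bar v$, define

$$
M^\varphi_t=\varphi(q_t)-\int_0^t\sum_i(X_i\varphi)(q_s)\,\bar v_i(s)\,ds .
$$

Increments of $M^\varphi$ measure the change in $\varphi$ that the command does not explain. Call the path *$(\delta,L)$-calm at $z$* if $|M^\varphi_t-M^\varphi_s|\le\delta\eta$ whenever $0\le p\le d$, $\varphi\in\Phi_p$, $0\le t-s\le hN^p$ and $q([s,t])\subset\mathbb B(z,L\eta)$. Thus each coordinate is tested on its own time scale.

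**Lemma V.1 (Error correction).** *For each $k\le d$ and $K\ge1$ there are $L,C,\delta_0>0$, depending only on $X,k,K$, with the following property. Let $\eta\le\delta\le\delta_0$, and let $w$ be $K$-tame at level $k$. Suppose that $\mathrm{RUN}_k(w)$ starts at $x\in\mathbb B(z,K\eta)$, that the measurement errors are at most $\delta\eta$, and that the path is $(\delta,L)$-calm at $z$.*

*Then no correction is shortened, the path stays in the interior of $\mathbb B(z,L\eta)$, and its endpoint $x'$ satisfies*

$$
|x'-w(x)|\le C\delta\eta, \tag{7}
$$

$$
|\varphi(x')-\varphi(w(x))-\Delta M^\varphi|\le C\delta\eta^{1+p-k}\qquad(\varphi\in\Phi_p,\ p>k). \tag{8}
$$

*Here $\Delta M^\varphi$ is the increment of $M^\varphi$ over the run.*

**Lemma V.2 (The noise is calm).** *Fix $\delta,L>0$, and run NEST from rest without projecting $u$. For small $\eta$, during any given cycle the path is $(\delta,L)$-calm at the base point and $u\in\mathcal U$, except with probability at most $CN^d e^{-c/\nu(\eta)}$. The constants may depend on $\delta$ and $L$.*

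For the converse, choose a source $\alpha_*$ that contributes the largest term to $\nu(\rho)$.

- If $\alpha_*\ge1$, write $G=G_{\alpha_*}$ and $j=j_{\alpha_*}$. By the definition of depth, there are a point $z_*$ and a unit vector $\theta\perp\mathcal D_{j-1}(z_*)$ with $g:=\theta\cdot G(z_*)>0$.
- If $\alpha_*=0$, take any point $z_*$ and any unit vector $\theta$.

These choices are fixed once for each source. Use orthonormal coordinates $(x,y,q')$ centered at $z_*$, with the $y$-axis along $\theta$. For a small constant $\ell_0\le\frac12$, define the zigzag corridor

$$
\mathcal F=\big\{|x|<2\ell_0,\ \ |y-\operatorname{dist}(x,16\rho\mathbb Z)|<2\rho,\ \ \|q'\|_\infty<\rho\big\}. \tag{9}
$$

Its *gates* are its cross-sections at $x_i=16(r+1)\rho\,i$, for $i\in\mathbb Z$.

**Lemma V.3 (Risk at each gate).** *Let $\ell_0,\rho_0,\nu_0$ be small enough, with $\rho\le\rho_0$ and $0<\nu(\rho)\le\nu_0$. Suppose that at a stopping time the robot is on a gate with $0\le x_i\le\ell_0$, in any actuator state. Under any policy, the conditional probability that it leaves $\mathcal F$ before reaching another gate is at least $e^{-C/\nu(\rho)}$.*

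## VI. Examples

A unicycle towing $k$ on-axle trailers has $n=k+3$ and $\dim\mathcal D_i=i+2$ at every configuration [15]. Hence $d=k+1$. Its fields are periodic in the angles and independent of position, so Assumption II.1 holds once the angles are lifted to $\mathbb R$. Corollary V.1 gives the following small-noise laws.

| Robot | $r$ | Noise of intensity $\sigma$ | Order of $\rho^\star$ |
|---|---|---|---|
| Planar triple integrator | 3 | input | $(\sigma^2\Lambda)^3$ |
| Planar triple integrator | 3 | position | $(\sigma^2\Lambda)^{3/5}$ |
| Unicycle | 1 | side slip | $(\sigma^2\Lambda)^{1/2}$ |
| $k$ trailers, velocity inputs | 1 | input | $\sigma^2\Lambda$ |
| $k$ trailers, acceleration inputs | 2 | input | $(\sigma^2\Lambda)^2$ |
| $k$ trailers, velocity inputs | 1 | every coordinate | $(\sigma^2\Lambda)^{1/(k+2)}$ |

The first row is the continuous-time counterpart of the quadrotor model in [1]. The last three rows show that trailers change only the constant under input noise, but change the exponent under noise in every coordinate.

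The familiar margin $\sigma\sqrt\Lambda$ has the right order only when $\gamma=2$. It is wasteful when $\gamma<2$. When $\gamma>2$ and the noise is small, no controller makes it safe in every environment.

## VII. Conclusion

For regular driftless robots with integrator actuators and small noise, the optimal obstacle inflation is determined, up to constants, by the actuator order and the depth at which each noise source enters. One saturated affine controller attains it for every mixture of sources.

The law is a worst case over configuration-space environments, and a particular corridor may need less room. We have not optimized the constants, which may grow quickly with $d$, and we report no simulations. The results do not cover general drift, sensors that see only part of the configuration, or optimality of the control cost.

## Appendix

We use Itô's formula, Girsanov's theorem and Doob's inequality. We also use the bound $\mathbb P(\sup_t|S_t|\ge a)\le2e^{-a^2/(2V)}$ for a continuous local martingale with $S_0=0$ and quadratic variation at most $V$ [17].

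### Proof of Lemma III.1

For $Y=X_i$, take the single move $e^{a\eta X_i}$.

Now let $Y=[Y',Y'']$ with $Y',Y''\in\mathcal B_{k-1}$. Write $F=H_{Y',a}=\mathrm{id}+f$ and $F'=H_{Y'',1}=\mathrm{id}+f'$. Let $E$ be the word that plays $F,F',F^{-1},F'^{-1}$ in this order, and set $H_{Y,a}=E^N$. The size bound and property 1 follow by induction.

Since $f,f'=O(\eta)$, Taylor's formula gives

$$
F'\circ F-F\circ F'=Df'\,f-Df\,f'+O(\eta^3)=a\eta^2Y+O(\eta^3).
$$

Also $(F\circ F')^{-1}=\mathrm{id}+O(\eta)$. Therefore $E=(F\circ F')^{-1}\circ F'\circ F=\mathrm{id}+\xi$, with $\xi=a\eta^2Y+O(\eta^3)$.

Write $E^i=\mathrm{id}+\xi_i$, so that $\xi_{i+1}=\xi_i+\xi\circ(\mathrm{id}+\xi_i)$. While $\|\xi_i\|_{C^s}\le1$, each step adds at most $C_s\eta^2$ in $C^s$. Hence $\xi_i=O(\eta)$ for $i\le N$. It follows that $\xi\circ(\mathrm{id}+\xi_i)=\xi+O(\eta^3)$, and so

$$
E^i=\mathrm{id}+ia\eta^2Y+O(\eta^2)\qquad(0\le i\le N).
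$$

Taking $i=N$ proves property 2.

A prefix of $E^N$ is some $E^i$, followed by at most three of the words $F^{\pm1},F'^{\pm1}$ and a prefix of one more. As a map, a prefix of $F^{-1}$ equals $P\circ F^{-1}$ for a prefix $P$ of $F$, and likewise for $F'$. The form in property 3 is preserved by inversion and by a bounded number of compositions. This proves property 3. ∎

### Proof of Lemma III.2

Take $z=0$. For $s=1,\dots,p$ we construct $\varphi_s$ so that $Y\varphi_s$ vanishes to order $s$ for every section $Y$ of $\mathcal D_{p-s}$. For $s=1$, take $\varphi_1=\theta\cdot q$.

Suppose that $s<p$. Choose orthonormal coordinates in which $\mathcal D_{p-s-1}(0)$ is spanned by the first $n'$ basis vectors $\mathbf e_a$. Put $Y_a=\Pi_{p-s-1}\mathbf e_a$ for $a\le n'$. These fields form a frame of $\mathcal D_{p-s-1}$ near $0$, and $Y_a(0)=\mathbf e_a$.

Each $Y_a\varphi_s$ vanishes to order $s$. Let $f_a$ be its homogeneous Taylor part of degree $s$. Since $[Y_a,Y_b]$ is a section of $\mathcal D_{p-s}$, the function $Y_aY_b\varphi_s-Y_bY_a\varphi_s$ also vanishes to order $s$. Its part of degree $s-1$ gives $\partial_af_b=\partial_bf_a$. Consequently

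$$
\psi(q)=\int_0^1\sum_{a\le n'}q_a\,f_a(tq_1,\dots,tq_{n'},q_{n'+1},\dots,q_n)\,dt
$$

is homogeneous of degree $s+1$ and satisfies $\partial_a\psi=f_a$ for $a\le n'$.

Put $\varphi_{s+1}=\varphi_s-\psi$. Then each $Y_a\varphi_{s+1}$ vanishes to order $s+1$. The same follows for every section of $\mathcal D_{p-s-1}$, because the $Y_a$ form a frame.

Set $\varphi=\varphi_p$. Corrections made after stage $s$ have degree at least $s+1$, so they preserve the property obtained at stage $s$. The coefficients are bounded in terms of finitely many derivatives of the projections. ∎

### Proof of Lemma III.3

Lemma III.1 gives $H^k_e(x)=x+\eta B_k(x)a+O(\eta^2)=x+e+O(\eta^2)$.

Consider two paths $q,q'$ within $O(\eta)$ of $z$, and two commands $\bar v,\bar v'$. For $\varphi\in\Phi_p$ with $p\ge1$, (3) gives

$$
\Big|\int\big(X\varphi(q)\cdot\bar v-X\varphi(q')\cdot\bar v'\big)dt\Big|\le C\eta^{p-1}\sup|q-q'|\int|\bar v|\,dt+C\eta^p\int|\bar v-\bar v'|\,dt. \tag{10}
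$$

For (4), apply (10) to the noise-free paths of $w$ from $x$ and from $x'$. The commands agree, $\int|\bar v|\le K\eta^{1-k}$, and tameness gives $\sup|q-q'|\le2|x-x'|$.

For (5), compare the noise-free paths of $H^k_e$ and $H^k_0$ from $x$. The second path returns to $x$. Property 3 of Lemma III.1 gives $\sup|q-q'|\le C(|e|+\eta^2)$. Property 1 gives $\int|\bar v|\le C\eta^{1-k}$ and $\int|\bar v-\bar v'|\le C|e|\eta^{-k}$. ∎

### Proof of Lemma V.1

We use induction on $k$, for all $K$ simultaneously. Terms of order $\eta^2$ are $O(\delta\eta)$, because $\eta\le\delta$.

*Base case.* Let $\bar q$ be the noise-free path of $w$ from $x$. It stays in $\mathbb B(z,2K\eta)$. Take $L=2K+2$. The run lasts at most $Kh$, and $\int|\bar v|\le K\eta$.

Until the path reaches the boundary of $\mathbb B(z,L\eta)$, calmness for $\Phi_0$ and Gronwall's inequality give $|q-\bar q|\le C\delta\eta$. For small $\delta_0$ this is at most $\eta$, so the boundary is never reached. This proves (7).

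The expression in (8) equals $\int(X\varphi(q)-X\varphi(\bar q))\cdot\bar v\,dt$. By (10) it is $O(\delta\eta^{1+p})$.

*Step from $k$ to $k+1$.* Choose $K'\ge2K+3$ so that all blocks $w_i$ and all words $H^k_e$ are $K'$-tame at level $k$. Take $L$ from the induction hypothesis for $(k,K')$. The constants below are then fixed, and we choose $\delta_0$ last.

Let $q_i$ be the true configuration after round $i$. Let $\bar q_i$ be the image of $x$ under the first $i$ blocks. Put $y_i=q_i-\bar q_i$ and $\Pi=\Pi_k(z)$, so $y_0=0$. Assume inductively that $|y_s|\le\lambda\eta/2$ for all $s<i$.

By tameness, the forecast used in round $i$ equals $\bar q_{i-1}-x+O(\eta^2)$. Hence

$$
e=-\Pi y_{i-1}+O(\delta\eta),
$$

and $|e|\le\lambda\eta$ for small $\delta_0$.

The correction starts in $\mathbb B(z,K'\eta)$. By (7) and Lemma III.3, it ends at $q'=q_{i-1}+e+O(\delta\eta)$, which also lies in that ball. The block then ends at $q_i=w_i(q')+O(\delta\eta)$. Since $Dw_i=I+O(\eta)$, we obtain $y_i=y_{i-1}+e+O(\delta\eta)$. Therefore

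$$
|\Pi y_i|\le C\delta\eta. \tag{11}
$$

It remains to control the slower directions. For $\varphi\in\Phi_p$ with $p>k$, let $b_i^\varphi$ be $\varphi(q_i)-\varphi(\bar q_i)$ minus the increment of $M^\varphi$ over the first $i$ rounds. Let $\Delta'M^\varphi$ and $\Delta''M^\varphi$ be the increments over the two calls in round $i$. Then

$$
\begin{aligned}
b_i^\varphi-b_{i-1}^\varphi={}&\big[\varphi(q')-\varphi(H^k_e(q_{i-1}))-\Delta'M^\varphi\big]+\big[\varphi(H^k_e(q_{i-1}))-\varphi(q_{i-1})\big]\\
&+\big[\varphi(q_i)-\varphi(w_i(q'))-\Delta''M^\varphi\big]\\
&+\big[\varphi(w_i(q'))-\varphi(q')-\varphi(\bar q_i)+\varphi(\bar q_{i-1})\big].
\end{aligned}
$$

Apply (8) to the first and third brackets, (5) to the second, and (4) to the fourth. This gives

$$
|b_i^\varphi-b_{i-1}^\varphi|\le C\eta^{p-k}\big(|y_{i-1}|+\delta\eta\big). \tag{12}
$$

Take $p=k+1$. The path has stayed in $\mathbb B(z,L\eta)$ so far, and the whole run lasts $O(hN^{k+1})$. By calmness, the accumulated increment of $M^\varphi$ is $O(\delta\eta)$. Thus

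$$
\nabla\varphi(z)\cdot y_i=\varphi(q_i)-\varphi(\bar q_i)+O(\eta^2)=b_i^\varphi+O(\delta\eta).
$$

These gradients form an orthonormal basis of $\mathcal D_k(z)^\perp$. Combining this with (11), (12) and $i\eta\le1$ yields

$$
|y_i|\le C_1\delta\eta+C_1\eta\sum_{s<i}|y_s| .
$$

The discrete Gronwall inequality gives $|y_i|\le C_1e^{C_1}\delta\eta$. For small $\delta_0$ this is at most $\lambda\eta/2$, which closes the induction on $i$.

At $i=N$ we obtain (7). For $p>k+1$, summing (12) over the $N$ rounds gives $|b_N^\varphi|\le C\delta\eta^{p-k}$. This is (8) at level $k+1$. ∎

### Proof of Lemma V.2

Write $\nu=\nu(\eta)$. We may assume that $\nu$ is below any fixed constant, since otherwise the bound is trivial for large $C$. A cycle has $O(N^d)$ moves.

Put $\tilde v=v-\bar v$, which vanishes if $\sigma_0=0$. Otherwise (6) gives $(d/dt+1/h)^{r-1}\tilde v=\sigma_0\dot W^0$, whatever the command is. The variables

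$$
\zeta_i(s)=h^{i+1-r}\tilde v^{(i)}(hs),\qquad 0\le i\le r-2,
$$

solve a fixed stable linear system that starts at zero and is driven by white noise of intensity $\sigma_0h^{-1/2}$.

At the start of each move, $\zeta$ is a centered Gaussian vector with covariance $O(\sigma_0^2/h)=O(\nu)$. Fix $\delta'>0$. Variation of constants and the martingale bound show that $|\zeta|\le\delta'$ throughout the move, except with probability $Ce^{-c/\nu}$. For small $\delta'$, this event implies $u\in\mathcal U$ and $h|\tilde v|\le C\delta'\eta$.

For $\varphi\in\Phi_p$, Itô's formula gives

$$
dM^\varphi=X\varphi\cdot\tilde v\,dt+\frac12\sum_{\alpha\ge1}\sigma_\alpha^2G_\alpha G_\alpha\varphi\,dt+\sum_{\alpha\ge1}\sigma_\alpha G_\alpha\varphi\,dW^\alpha .
$$

Multiply each integrand by the indicator of $q\in\mathbb B(z,L\eta)$. This does not change the increments that calmness tests.

Over a window of length $hN^p$, (3) bounds the first term by $Ch\sup|\tilde v|\le C\delta'\eta$. Since $h\eta^{-j_\alpha}=h_0\eta^{2-\gamma_\alpha}$, (3) also gives

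$$
\begin{aligned}
|\text{second term}|&\le C\sum_{\alpha\ge1}\sigma_\alpha^2h\eta^{-j_\alpha-1}\le C\nu\eta,\\
\text{quadratic variation of the third term}&\le C\sum_{\alpha\ge1}\sigma_\alpha^2h\eta^{-j_\alpha}\le C\nu\eta^2 .
\end{aligned}\tag{13}
$$

For small $\delta'$ and $\nu$, the oscillation over the window is therefore at most $\delta\eta/2$, except with additional probability $2e^{-c/\nu}$.

For each $p$, partition the cycle into consecutive windows of length $hN^p$. Any interval of at most that length is covered by two windows. A union bound over the moves, windows and functions $\varphi$ completes the proof. ∎

### Proof of Theorem V.1

Choose $K\ge1$ so that every $H^d_e$ is $K$-tame at level $d$. Take $L$ and $\delta_0$ from Lemma V.1. Fix a small $\delta\le\min(\delta_0,\lambda/4)$, and take $\rho_0$ so small that $\eta\le\delta$. Algorithm 2 gives $\rho/(2L)\le\eta\le\rho/L$, and hence $\nu(\eta)\le C\nu(\rho)$. Choose $c$ so that $c\rho\le\delta\eta$.

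First omit the projection of $u$. There are $O(1+\ell/\rho)$ cycles. By Lemma V.2, every cycle is calm and has $u\in\mathcal U$, except with the stated probability. On this event the projected and unprojected systems coincide.

Suppose that cycle $i$ starts within $\lambda\eta/4$ of $z_i$, as the first cycle does. Then $|z_{i+1}-\hat q|\le\lambda\eta$. By Lemmas V.1 and III.3, the robot stays at distance less than $L\eta\le\rho$ from $z_i$ and ends within $C\delta\eta$ of $z_{i+1}$. For small $\delta$ this is at most $\lambda\eta/4$, so the argument continues through all the cycles.

Each cycle lasts $O(hN^d)$, which gives the time bound. ∎

### Proof of Lemma V.3

Restart time at the stopping time and condition on the past. In this proof $h=\rho^{1/r}$ and $\nu=\nu(\rho)\le1$.

Let $z=(x_i,0,0)$ and $S=\mathcal F\cap\{x_{i-1}<x<x_{i+1}\}$. Then $S\subset\mathbb B(z,C\rho)$. Let $T$ be the exit time from $S$. An exit is *safe* if $q_T\in\mathcal F$, and is a collision otherwise. By (9), before a safe exit $y$ must make at least $2r+2$ alternating swings between values below $2\rho$ and values above $6\rho$.

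*Step 1: Change of measure.* We add the drift $-b/\sigma_{\alpha_*}$ to one Brownian motion during $[0,\tau]$. The constants $0<\kappa\le\kappa_0<1$ are chosen below.

- If $\alpha_*\ge1$, we tilt $W^{\alpha_*}$, with $\tau=\kappa h\rho^{-j}$ and $b\tau=16\rho/g$.
- If $\alpha_*=0$, we tilt the first component of $W^0$, with $\tau=\kappa_0h$ and $b$ a large constant.

Let $\mathbb Q$ be the tilted measure and $\tilde W$ its Brownian motion. In both cases $b^2\tau/\sigma_{\alpha_*}^2\le C/\nu$, by the choice of $\alpha_*$. For every event $A$, the Cauchy–Schwarz inequality gives

$$
\mathbb P(A)\ge\mathbb Q(A)^2\exp(-b^2\tau/\sigma_{\alpha_*}^2).
$$

It therefore suffices to show that the exit is a collision with $\mathbb Q$-probability at least $\frac12$.

Under $\mathbb Q$,

$$
q_t=q_0+\int_0^tX(q)v\,ds-b\int_0^{t\wedge\tau}G(q)\,ds+Z_t,\qquad Z_t=\sum_{\alpha\ge1}\sigma_\alpha\int_0^tG_\alpha\circ d\tilde W^\alpha. \tag{14}
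$$

The term containing $b$ is absent if $\alpha_*=0$. For an interval $I$, put

$$
\omega_I=\operatorname{osc}_IZ+\sigma_0h^{r-1}\operatorname{osc}_I\tilde W^0 .
$$

For deterministic $I$ with $|I|\le h$, Doob's inequality and Definition II.1 give $\mathbb E_{\mathbb Q}\,\omega_I\le C\sqrt\nu\rho$.

*Step 2: A confined robot is slow.* Let $I\subset[0,T]$ with $|I|\le h$. If $\alpha_*=0$, assume also that $I\subset[0,\tau]$. We claim that

$$
|I|\sup_I|v|\le C(\rho+\omega_I), \tag{15}
$$

with $C$ independent of $\kappa$, $\kappa_0$ and $b$.

Let $\xi$ be the integral of $v$ from the left end of $I$. Integrating the actuator equation gives $\xi=\pi+R$. Here $\pi$ is a polynomial of degree at most $r$, which accounts for the initial actuator state and any input tilt. The remainder comes from $u$ and $\tilde W^0$, and satisfies

$$
\sup_I|R|+|I|\sup_I|R'|\le C(|I|^r+\omega_I).
$$

Equivalence of norms on polynomials gives $|I|\sup_I|\pi'|\le C\operatorname{osc}_I\pi$. Thus

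$$
|I|\sup_I|v|\le C(\operatorname{osc}_I\xi+\rho+\omega_I).
$$

The matrix $X(z)$ has a bounded left inverse, and $X(q)=X(z)+O(\rho)$ on $S$. The tilt term in (14) is $O(\rho)$. Hence

$$
\operatorname{osc}_I\xi\le C(\rho+\omega_I)+C\rho|I|\sup_I|v| .
$$

For small $\rho$ the last term can be absorbed, which proves (15).

*Step 3: There is no quick safe exit.* Let $E=\{\omega_{[0,h]}\le\kappa_0\rho\}$. Suppose that $E$ holds and that a safe exit occurs at a time $T\le\kappa_0h$. Apply Step 2 on $[0,T]$. By (14) and (15), $y_t$ differs from

$$
y_0+\theta\cdot X(z)\pi(t)-b(t\wedge\tau)\,\theta\cdot G(z)
$$

by at most $C\kappa_0\rho+C\rho^2$. The last term of this function is again absent if $\alpha_*=0$. Fix $\kappa_0$ and $\rho_0$ so that the difference is at most $\rho$.

The displayed function is continuous and has at most two polynomial pieces, each of degree at most $r$. It therefore has at most $2r$ intervals of monotonicity. It cannot make $2r+2$ alternating swings between values below $3\rho$ and values above $5\rho$.

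So on $E$ there is no safe exit by time $\kappa_0h$. For small $\nu_0$, Markov's inequality gives $\mathbb Q(E)\ge\frac34$.

*Step 4: The case $\alpha_*=0$.* On $E$, if no collision occurs by time $\tau$, then $T>\tau$. Step 2 on $[0,\tau]$ gives $\operatorname{osc}\pi\le C\rho$. But the coefficient of $t^r$ in the first component of $\pi$ is $-b/r!$. Hence $\operatorname{osc}\pi\ge cb\tau^r=cb\kappa_0^r\rho$. For large $b$ this is a contradiction, so $E$ forces a collision.

*Step 5: The case $\alpha_*\ge1$.* If $j=0$, put $\varphi=y$. If $j\ge1$, apply Lemma III.2 at $z$ with $p=j$, using the normalized projection of $\theta$ onto $\mathcal D_{j-1}(z)^\perp$. This vector is within $C\ell_0$ of $\theta$. For small $\ell_0$ and $\rho_0$, we have $|\varphi-y|\le\rho/2$ and $G\varphi\ge g/2$ on $S$.

Since $y_0<2\rho$, for $t\le\tau\wedge T$ we obtain

$$
y_t<3\rho+V+Z^\varphi_t-\tfrac12gbt, \tag{16}
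$$

where

$$
V=C\rho^j\int_0^{\tau\wedge T}|v|\,ds,\qquad Z^\varphi_t=\sum_{\alpha\ge1}\sigma_\alpha\int_0^tG_\alpha\varphi\circ d\tilde W^\alpha .
$$

The computation (13), with $p=j$ and scale $\rho$, gives $\mathbb E_{\mathbb Q}\sup_{t\le\tau\wedge T}|Z^\varphi_t|\le C\sqrt\nu\rho$. For small $\nu_0$, this supremum is at most $\rho$ with $\mathbb Q$-probability at least $\frac34$.

Next we show that, with $\mathbb Q$-probability at least $\frac34$, either the exit is a collision or $V\le\rho$.

- If $j\ge1$, cover $[0,\tau]$ by $\lceil\tau/h\rceil$ intervals of length $h$, and apply (15) to their intersections with $[0,T]$. This gives $\mathbb E_{\mathbb Q}V\le C\rho(\kappa+\rho^j)$. Take $\kappa$ and $\rho_0$ small and apply Markov's inequality.
- If $j=0$, then on $E$ either a collision occurs by time $\kappa_0h$, or $T>\kappa_0h$. In the latter case, (15) on $[0,\kappa_0h]$ gives $V\le C(\kappa/\kappa_0)\rho$. Take $\kappa$ small.

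Thus, with $\mathbb Q$-probability at least $\frac12$, either the exit is a collision or (16) gives $y_t<5\rho-gbt/2$ on $[0,\tau\wedge T]$.

In the second case $y$ never reaches $6\rho$, so there is no safe exit by time $\tau$. Nor can $T>\tau$, because then $y_\tau<-3\rho$, which lies outside $\mathcal F$. The exit is a collision in this case too. ∎

### Proof of Theorem V.2

Use the corridor (9) and the path

$$
y=\operatorname{dist}(x,16\rho\mathbb Z),\qquad q'=0,\qquad 0\le x\le\ell_0 .
$$

This path has length $\sqrt2\,\ell_0\le1$ and clearance $\rho$. A successful robot must advance from one gate to the next at least $c/\rho$ times. Apply Lemma V.3 at the first arrival at each gate, and multiply the conditional bounds. ∎

### Proof of Corollary V.1

For a constant $\kappa>0$, put $\rho_\kappa=\max_\alpha(\kappa\sigma_\alpha^2\Lambda)^{1/\gamma_\alpha}$. This is within a constant factor of the claimed value, and

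$$
\frac1{\kappa\Lambda}\le\nu(\rho_\kappa)\le\frac{J+1}{\kappa\Lambda}.
$$

Once $\kappa$ is fixed, a small $s_0$ makes $\bar\sigma$ and $\rho_\kappa$ small and $\Lambda$ large. Both theorems then apply.

*Sufficiency.* For $\kappa\ge1$ we have $\rho_\kappa\ge\bar\sigma^{2r}$, because every $\gamma_\alpha\ge1/r$. Theorem V.1 bounds the risk by

$$
C\bar\sigma^{-2r(d+1)}(\bar\sigma\epsilon)^{c\kappa/(J+1)} .
$$

This is at most $\epsilon$ when $\kappa$ is large and $\bar\sigma$ is small.

*Necessity.* Put $\mu=1/(4d+8)$. Choose $\kappa\le1$ so small that the quantity $p_0=e^{-C/\nu(\rho_\kappa)}$ in Theorem V.2 is at least $(\bar\sigma\epsilon)^\mu$.

If $\epsilon\le\bar\sigma$, the risk in the corridor is at least $p_0\ge\epsilon^{2\mu}>\epsilon$.

If $\epsilon>\bar\sigma$, then $p_0\ge\bar\sigma^{2\mu}$ and $\Lambda\le2\log(1/\bar\sigma)$. Since every $\gamma_\alpha\le d+2$, we get $\rho_\kappa\le\bar\sigma^{4\mu}$. The success probability is then at most $\exp(-c\bar\sigma^{-2\mu})<\frac12\le1-\epsilon$.

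In both cases $\rho_\kappa$ is not sufficient, so $\rho^\star\ge\rho_\kappa$. ∎
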